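# Segmenting Customers with Arbitrary Item Features in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the preferences of $K$ customer segments when items are described by $d$ features and each customer labels far fewer than $d$ items. Each segment follows a binary logit model or, more generally, likes an item with a probability that is an unknown monotone function of a linear utility. Existing efficient methods for such mixtures restrict the feature distribution or need some customers to label on the order of $d$ items. We show that neither is necessary. We give a polynomial-time algorithm that learns the preferences of every segment, for arbitrary features, coefficients and link functions, from a number of observations per customer that does not depend on $d$. Segments may encounter items with arbitrarily different frequencies and need not be separated. When they have comparable sizes and encounter the same items, $O(K^{\gamma})$ observations per customer suffice, for any fixed $\gamma>0$ and fixed accuracy. When they are separated, the algorithm also recovers $K$ and the segment memberships. The guarantees extend to the latent class multinomial logit model.

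## 1. Introduction

A firm usually knows a great deal about its items and very little about any one customer. An item may have thousands of attributes, while a customer has responded to a handful of items. The classical remedy is the latent class logit model (Kamakura and Russell 1989), in which customers fall into a few segments that share a coefficient vector. The model is usually fitted by the EM algorithm, which can stop at a poor local optimum.

Jagabathula, Subramanian and Venkataraman (2017), henceforth JSV, proposed a way around mixture fitting. They score each customer against a model of the pooled population and cluster the scores. Their guarantees cover populations in which a segment likes all items of a category with the same probability. They close by asking about mixtures of binary logit models with item features, and they expect an answer to require constraints on the feature space and a suitable missing-data mechanism.

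We show that an iterated form of their transform-and-project approach solves this problem with no constraint on the features beyond finite precision. Each segment may also draw its items from its own unknown distribution.

The difficulty is that arbitrary features give no margin. Most items can lie exponentially close to a segment's indifference hyperplane and still receive nearly deterministic labels. The known ways of preconditioning the features restore a signal, but only one that is inverse-polynomial in $d$. Such a signal is visible in a large population and invisible in one short record. So we cannot cluster the customers first and fit the segments afterwards.

Our algorithm therefore improves the fits of all segments at once, before it can tell them apart. It maintains a dictionary of functions, and each segment's fit is an implicit regression on that dictionary. The main new step finds a large set of items on which one segment's implicit fit is known *pointwise*. On such a set, any remaining prediction error yields a new dictionary element. The dimension affects how many customers are needed, but not how much each must reveal.

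We make the following contributions.

1. *Learning without distributional assumptions (Theorem 1).* In polynomial time we output a short list of predictors that contains an accurate one for each segment. The record length does not depend on the dimension, the catalog or the size of the coefficients. To our knowledge, this is the first such guarantee for mixtures of logit models, and even for mixtures of noiseless halfspaces.
2. *Short records.* For balanced segments that encounter the same items, records of length $K^{\gamma}$ suffice in polynomial time. Records of length polylogarithmic in $K$ suffice in time $\mathrm{poly}(d)\,K^{O(\log K)}$.
3. *Recovery of segments and multinomial choice (Theorems 2 and 3).* For separated segments, the misclassification rate decays exponentially in the number of observations. The learning guarantee also holds for choices from offer sets.

### 1.1. Relevant literature

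Guarantees for mixtures of linear classifiers and generalized linear models typically assume Gaussian features or a known feature density (Sun et al. 2014, Sedghi et al. 2016).

The closest work concerns mixtures of *linear regressions* observed in small batches. Kong et al. (2020a,b) treat isotropic, light-tailed features. Jain et al. (2023) allow segment-specific feature distributions and use batches of size about $\sqrt K$, under hypercontractivity and condition-number assumptions. Diakonikolas et al. (2025) reach batches of size $K^{\gamma}$ when the features have certifiably bounded moments. These assumptions make a prediction error produce a signal of dimension-free strength, which fails in our setting.

Without distributional assumptions, Aliakbarpour et al. (2024) show that a few samples per task suffice statistically, but they do not give a polynomial-time algorithm. Deng and Qiao (2024) show that the natural empirical risk minimization problem is NP-hard. Their efficient algorithm for a common feature distribution draws on the order of $d$ labels from some customers. Our predictors are not themselves logit models, so their hardness result does not apply.

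We borrow several tools.

- Estimating a subspace from pairs of observations follows Kong et al. (2020a), and repeating it inside a descent follows Jain et al. (2023).
- Our test for comparing two customers adapts the projected tensor test of Liu and Li (2022).
- Outlier removal is due to Blum et al. (1998) and Dunagan and Vempala (2004).
- Testing a predictor on its own level sets comes from multicalibration (Hébert-Johnson et al. 2018). Kalai and Sastry (2009) and Gollakota et al. (2023) use linear tests to learn single-index models under Lipschitz and norm bounds.
- We also use polynomial reweighting (as in Barak et al. 2017), barycentric spanners (Awerbuch and Kleinberg 2008) and rank breaking (Azari Soufiani et al. 2014).

## 2. Setup and Segmentation Algorithm

Items are vectors in $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le 2^b\}$, so each feature has about $b$ bits after scaling. A customer belongs to segment $k\in[K]$ with probability $q_k$. She then provides $\ell$ independent observations $o=(x,y)$. The item $x$ has distribution $D_k$, and the label $y\in\{-1,+1\}$ satisfies
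$$\Pr[y=+1\mid x,k]=p_k(x)=F_k(\langle w_k,x\rangle).$$
The distributions $D_k$, the vectors $w_k$ and the nondecreasing functions $F_k:\mathbb R\to[0,1]$ are arbitrary and unknown. Logit, probit and noiseless threshold models are special cases. Customers are independent.

The algorithm is given an integer $\kappa\ge2$ with $q_k\ge1/\kappa$ for all $k$, so that $K\le\kappa$. It can sample from a reference distribution $D$, and it knows a number $\Lambda\ge 1$ with $D_k\le\Lambda D$ for all $k$. This is no restriction, since the pooled distribution $D=\sum_kq_kD_k$ always works with $\Lambda=\kappa$. If all segments share one item distribution, then $\Lambda=1$.

Let $\mu$ be the law of an item from $D$ with an independent uniform label. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For vectors, $|\cdot|$ is the Euclidean norm. Matrix errors are measured in operator norm. We write $\mathbb E_k$ for expectation over an observation from segment $k$, and $r_k$ for its density with respect to $\mu$. Thus
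$$\mathbb E_k g=\langle r_k,g\rangle,\qquad 0\le r_k\le2\Lambda,\qquad\|r_k\|^2\le2\Lambda .$$
Running time counts arithmetic operations, with eigendecompositions treated as exact.

### 2.1. Parameters

Fix an accuracy $\varepsilon\in(0,1)$, a failure probability $\delta\in(0,1)$, and an integer $t\ge1$ that trades record length against running time. *Polynomial* will mean bounded by a polynomial of universal degree in $d$, $b$, $1/\delta$ and $(\kappa\Lambda/\varepsilon)^t$. Set
$$c=\frac{\varepsilon}{40},\quad \varepsilon_1=\frac c\Lambda,\quad L=\frac{\kappa}{\varepsilon_1},\quad R=4\sqrt{\Lambda L},\quad N_c=\Big(\frac Rc+2\Big)^2,$$
$$\theta=c^2(4\kappa)^{-3/t},\qquad \lambda=\frac{\sqrt{\theta\varepsilon_1}}6,\qquad \omega=\frac{\varepsilon_1}4\Big(\frac{\theta}{R^2}\Big)^t,$$
$$M=\Big\lceil\kappa\ln\frac{8\kappa}\delta\Big\rceil,\quad h=\Big\lceil\frac{1200\,t\kappa^{2/t}\Lambda}{\lambda^2}\Big\rceil,\quad N_1=\Big\lceil4\ln\frac{8\kappa M}{\omega\delta}\Big\rceil,\quad \ell=N_1th+2t .$$
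None of these depends on $d$ or $b$. Let $\beta$ be the polynomial quantity that Lemma A2 provides for $\varepsilon_2=\varepsilon_1/N_c$, and set
$$\tau=\min\Big\{\frac{c^2}{4R\beta},\frac c{N_c}\Big\},\qquad\zeta=\frac{\tau}{4R\Lambda},\qquad\xi=\frac{\tau^2}{12\Lambda},\qquad T=\Big\lceil\frac{16\kappa\Lambda}{\delta\tau^2}\Big\rceil .$$

### 2.2. One round of the algorithm

The state is a *dictionary* $\Phi$, which is a vector of functions of an observation, each bounded by $1$ in absolute value. Every estimate below uses fresh customers or fresh draws from $\mu$.

**Step 1 (Transform).** Estimate $\Gamma=\mathbb E_\mu\Phi\Phi^\top$ to within $\xi/2$ by an empirical average $\hat\Gamma$. Put $H=\hat\Gamma+(1+\xi/2)I$ and $\varphi_0=H^{-1/2}\Phi$.

**Step 2 (Project).** Using Lemma A1, find an orthogonal projection $\Pi_1$ of rank at most $\kappa$ with $|(I-\Pi_1)\mathbb E_k\varphi_0|\le\xi$ for all $k$. Let $\varphi\in\mathbb R^\kappa$ be $\Pi_1\varphi_0$ in orthonormal coordinates. Define
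$$a_k=\mathbb E_k\varphi,\qquad\rho_k=\langle a_k,\varphi\rangle .$$
We call $\rho_k$ the *implicit fit* of segment $k$. The algorithm does not know it.

Again by Lemma A1, find projections $\Pi_2$ and $\Pi_3$, of ranks at most $\kappa^2$ and $\kappa$, such that for all $j,k$,
$$|(I-\Pi_2)(a_j-a_k)^{\otimes t}|\le\frac{\lambda^t}{20},\qquad|(I-\Pi_3)(1,a_k)^{\otimes t}|\le\frac{c^t}{10\kappa R^t}. \tag{1}$$

**Step 3 (Pool around anchors).** Draw $M$ customers, called *anchors*. The rest of the round is carried out for each anchor.

To compare another customer with the anchor, split the first $N_1th$ observations of both into $N_1$ groups of $t$ blocks of length $h$. Within a group, let $Z_s$ be the difference of their averages of $\varphi$ over block $s$. The customer is a *neighbor* if
$$|\Pi_2(Z_1\otimes\cdots\otimes Z_t)|<\lambda^t/4$$
in a majority of the groups. Given the anchor's record, let $\pi_j$ be the probability that a new customer is in segment $j$ and is a neighbor.

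From the unused observations of neighbors, estimate $\sum_j\pi_ja_j/\sum_j\pi_j$ to within $\lambda/2$. Project the estimate onto the ball of radius $\sqrt{2\Lambda}$ and call the result $\hat a$. Put
$$\hat\rho=\langle\hat a,\varphi\rangle,\qquad v_j=\rho_j-\hat\rho .$$
Let $s_\pm(x)$ be $\hat\rho(x,\pm1)$ rounded to the nearest multiple of $c$, and let $s=s_++s_-$. The anchor's *predictor* $\hat p(x)$ is $s_+/s$ clipped to $[0,1]$ if $s\ge8c$, and $1/2$ otherwise.

**Step 4 (Find trusted sets).** Let $B=\{o:|\varphi(o)|^2\le L\}$. We build a tree whose nodes are sequences $\nu=(o_1,\dots,o_i)$ of points of $B$, starting from the empty sequence. Define
$$\pi_j^\nu=\pi_j\prod_{u=1}^iv_j(o_u)^2,\qquad C_\nu=\sum_j\pi_j^\nu(a_j-\hat a)(a_j-\hat a)^\top .$$
At each node of depth $i\le t-1$, compute an estimate $\hat C_\nu$ with error at most $\theta^t/(4L)$. The node's *trusted set* is
$$G_\nu=\{o\in B:\ \varphi(o)^\top\hat C_\nu\,\varphi(o)\le\theta^{i+1}/2\}.$$
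To obtain the children of $\nu$, draw a polynomial sample from $\mu$ and keep the points in $G_\nu$. Map each to
$$\psi(o)=\Pi_3\big(-\hat\rho(o),\varphi(o)\big)^{\otimes t}.$$
Lemma A3 selects at most $\kappa$ of these points. Appending a selected point to $\nu$ gives a child.

**Step 5 (Enlarge the dictionary).** For each trusted set, take the items $x$ for which both $(x,+1)$ and $(x,-1)$ lie in it. Partition them into cells by the value of $(s_+,s_-)$. For each cell $S$, apply Lemma A2 to obtain a set $E\subseteq S$ and an affine map $A$. Append to $\Phi$ the three blocks
$$\mathbf 1_E(x),\qquad\mathbf 1_E(x)\,A(x)\otimes A(x),\qquad\mathbf 1_E(x)\,y\,\frac{\varphi(x,-y)}{\sqrt L}\otimes A(x). \tag{2}$$
Each block has Euclidean norm at most $1$ at every observation.

> **Algorithm 1 (Iterated projection).**
> 1. Start with the dictionary consisting of the constant function $1$.
> 2. Draw $T'$ uniformly from $\{1,\dots,T\}$ and run $T'$ rounds.
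> 3. Output the predictors $\hat p_1,\dots,\hat p_M$ of the last round.

Two features of the design need comment. First, Step 3 makes $\hat\rho$ close to $\rho_k$ only on average. This is not enough, because a set of items of inverse-polynomial mass can dominate every linear statistic. Step 4 removes such items.

Second, the last block in (2) evaluates $\varphi$ at the *opposite* label. Its span contains a test that is exactly orthogonal to $\rho_k$, whatever $\rho_k$ may be. The test can therefore detect a signal much smaller than our uncertainty about $\rho_k$.

## 3. Theoretical Results

Proofs are deferred to the Appendix.

### 3.1. Necessary conditions

Two elementary bounds limit how short the records can be.

**Proposition 1 (Necessary record length).** *Let the segments have equal sizes and a common item distribution.*

1. *A rule that sees $\ell'$ observations of a customer identifies her segment with probability at most $2^{\ell'}/K$.*
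2. *Let $\ell=1$ and $K=2$. Suppose that, on every instance, an algorithm's list contains a predictor with $\mathbb E_{D_1}|\hat p-p_1|\le1/4$ with probability at least $1/2$. Then the list must be allowed length at least $e^{d/8}/2$, whatever the number of customers.*

The second bound uses two segments with opposite tastes. Their pooled like-probability is $1/2$ on every item, so a score computed from the population-level pooled model cannot separate them at any record length. The results below cover this case.

### 3.2. Sufficient conditions for learning the preferences

Call a round *accurate* if the following hold.

- **(a)** All estimates meet their stated tolerances, and all calls to Lemma A2 succeed.
- **(b)** Every segment contains an anchor.
- **(c)** For each anchor, with segment $k$, we have $\pi_k\ge1/(2\kappa)$ and $\sum_{j:|a_j-a_k|>\lambda}\pi_j\le\omega$.
- **(d)** For each anchor, with segment $k$, and each node with $\mu(G_\nu\cap\{|v_k|>c\})>\zeta$, the node's sample contains a point of that set.

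**Lemma 1 (Accuracy of a round).** *Given any dictionary of polynomial size, a round can be run with polynomially many customers and operations so that it is accurate with probability at least $1-\delta/2$.*

**Lemma 2 (From average to pointwise accuracy).** *In an accurate round, each anchor, with segment $k$, has a trusted set $G$ such that*
$$\mu(G^c)\le3\varepsilon_1\qquad\text{and}\qquad\mu\big(G\cap\{|\rho_k-\hat\rho|>c\}\big)\le\zeta .$$

Here $\zeta$ is inverse-polynomial in $d$, although the record length does not depend on $d$.

We measure progress by the ridge loss
$$\mathcal L_k(\Phi)=\min_\alpha\big\{\|r_k-\langle\alpha,\Phi\rangle\|^2+|\alpha|^2\big\}.$$
It lies in $[0,2\Lambda]$ and cannot increase when the dictionary grows.

**Lemma 3 (Accuracy or progress).** *Suppose an accurate round turns $\Phi$ into $\Phi'$. For each anchor, with segment $k$ and predictor $\hat p$,*
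$$\mathbb E_{D_k}|\hat p-p_k|\le\varepsilon\qquad\text{or}\qquad\mathcal L_k(\Phi')\le\mathcal L_k(\Phi)-\tau^2/4 .$$

These lemmas give our main result.

**Theorem 1 (Learning all segments from short records).** *Algorithm 1 uses*
$$\ell=O\Big(t^3\,\kappa^{5/t}\,\frac{\Lambda^2}{\varepsilon^3}\,\log\frac{\kappa\Lambda}{\varepsilon\delta}\Big)$$
*observations per customer. Its number of customers and its running time are bounded by a polynomial of universal degree in $d$, $b$, $1/\delta$ and $(\kappa\Lambda/\varepsilon)^t$. It outputs $M=\lceil\kappa\ln(8\kappa/\delta)\rceil$ predictors, each computable in polynomial time. With probability at least $1-\delta$, every segment $k$ has an index $i$ with*
$$\mathbb E_{x\sim D_k}|\hat p_i(x)-p_k(x)|\le\varepsilon .$$

For fixed $\varepsilon$, $\delta$ and $\gamma>0$, and for $\kappa=O(K)$, the theorem gives the following.

| Item distributions | $t$ | Observations per customer | Customers and time |
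|---|---|---|---|
| Arbitrary, segment-specific | $\lceil6/\gamma\rceil$ | $O(K^{2+\gamma})$ | $\mathrm{poly}(d,b,K)$ |
| Arbitrary, common | $\lceil6/\gamma\rceil$ | $O(K^{\gamma})$ | $\mathrm{poly}(d,b,K)$ |
| Arbitrary, common | $\lceil\ln\kappa\rceil$ | $O(\log^4K)$ | $\mathrm{poly}(d,b)\,K^{O(\log K)}$ |

### 3.3. Sufficient conditions for recovering the segments

Given $\ell'$ observations of a new customer, define her score vector $\mathrm{pscore}\in[0,1]^M$ by
$$\mathrm{pscore}_i=\frac1{\ell'}\sum_{u=1}^{\ell'}\big(\mathbf 1[y_u=+1]-\hat p_i(x_u)\big)^2 .$$
It plays the role of the projection score of JSV. We call the segments *$\Delta$-separated* if, for all $j\ne k$,
$$\sum_x\min\{D_j(x),D_k(x)\}\,|p_j(x)-p_k(x)|\ge\Delta .$$
With a common item distribution, this says that like-probabilities differ by at least $\Delta$ on average.

**Theorem 2 (Recovery of the true segments).** *Let the segments be $\Delta$-separated, and run Algorithm 1 with $\varepsilon=\Delta^2/8$. Score $M$ further customers on $\lceil50\Delta^{-4}\ln(4M^2/\delta)\rceil$ observations each. Keep as centers a maximal subset of these scores with pairwise $\ell_\infty$-distances above $\Delta^2/5$.*

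*With probability at least $1-2\delta$, there is exactly one center per segment, and assigning a new customer with $\ell'$ observations to the nearest center in $\ell_\infty$ misclassifies her with probability at most $2M\exp(-\ell'\Delta^4/50)$.*

In particular, $K$ is recovered. All of $m$ new customers are classified correctly with high probability once $\ell'$ is a large multiple of $\Delta^{-4}\log(mM/\delta)$. An ordinary logistic regression can then be run in each segment. For fixed $\Delta$ and $\kappa=O(K)$, classifying one customer takes $O(\log K)$ observations, which matches Proposition 1.

### 3.4. Multinomial choice

Now let an observation consist of an offer set $(x_1,\dots,x_J)\in\mathcal X^J$, drawn from an arbitrary segment-specific distribution, and a choice from it. Segment $k$ chooses alternative $a$ with probability $P_a\propto\exp\langle w_k,x_a\rangle$.

**Theorem 3 (Latent class multinomial logit).** *Take the resources of Theorem 1 with $\Lambda=\kappa$ and with $\varepsilon/(4J)$ in place of $\varepsilon$. One can then compute $M$ choice models such that, with probability at least $1-\delta$, each segment has a model $\hat P$ with $\mathbb E\|\hat P-P\|_1\le\varepsilon$ over its offer sets. If all segments share one offer-set distribution, one may take $\Lambda=J/2$ instead.*

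## 4. Conclusions

Latent class logit models can be learned in polynomial time from records whose length does not grow with the number of features, whatever the feature distribution. This answers the question of JSV about logit mixtures, for an iterated version of their method.

The result is theoretical. Our polynomials are large, and we have run no experiments. We assume that a customer's observations are independent given her segment, and the number of customers depends on the precision $b$. The main remaining question is whether polynomial time is possible with training records of length $O(\log K)$.

# Appendix

## A1. General tools

The first three lemmas are known tools, stated in the form we need.

**Lemma A1 (Subspace estimation).** *Let a latent variable take at most $r$ values, each with probability at least $1/r$. Given its value $i$, let $X,X'$ be i.i.d. vectors with mean $m_i$ and $\mathbb E|X|^2\le V$. From $\mathrm{poly}(r,V,1/\eta,1/\delta')$ independent pairs, one can compute an orthogonal projection $\Pi$ of rank at most $r$ such that, with probability at least $1-\delta'$, $|(I-\Pi)m_i|\le\eta$ for all $i$.*

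*Proof.* The matrix $W=\mathbb EXX'^\top$ has rank at most $r$ and satisfies $W\succeq m_im_i^\top/r$. By Chebyshev's inequality in Frobenius norm, the symmetrized empirical average $\hat W$ is within $\eta'=\eta^2/(2r)$ of $W$ with probability at least $1-\delta'$. Let $\Pi$ project onto its top $r$ eigenvectors. The other eigenvalues of $\hat W$ are at most $\eta'$, so $(I-\Pi)W(I-\Pi)\preceq2\eta'I$. Hence $|(I-\Pi)m_i|^2\le2r\eta'=\eta^2$. ∎

**Lemma A2 (Outlier removal).** *Let $S\subseteq\mathcal X$ have a membership test. There is a $\beta=\mathrm{poly}(d,b,1/\varepsilon_2,\log(1/\delta'))$ such that, with a number of draws from $D$ and operations polynomial in the same quantities, one can compute a set $E\subseteq S$ and an affine map $A:\mathbb R^d\to\mathbb R^{d+1}$ with $|A|\le1$ on $E$. With probability at least $1-\delta'$:*

1. *$D(S\setminus E)\le\varepsilon_2$.*
2. *Every affine function that is not identically zero on $E$ coincides on $E$ with a positive multiple of some $z=\langle u,A\rangle$, where $|u|=1$ and $\mathbb E_D[\mathbf 1_Ez^2]\ge1/\beta$.*

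*Proof.* Put $n=d+1$ and $\tilde x=(1,x)$. Draw $N\ge4n/\varepsilon_2$ items, retain those in $S$, and let $\beta_0=4n^2\ln(Nn4^b)/\varepsilon_2$. Let $Q$ be the sum of $\tilde x\tilde x^\top$ over the retained items, with pseudoinverse $Q^+$. While some retained item has leverage $\tilde x^\top Q^+\tilde x>\beta_0/N$, delete it and update $Q$.

Deleting an item of leverage $1$ lowers the rank, which can happen at most $n$ times. Any other deletion preserves the range of $Q$ and multiplies the product of its nonzero eigenvalues by at most $e^{-\beta_0/N}$. This product is a positive integer, because $Q$ is an integer matrix, and it is at most $(Nn4^b)^n$. So the number of deletions is at most
$$n+(N/\beta_0)\,n^2\ln(Nn4^b)\le\varepsilon_2N/2 .$$

With the final $Q$, define
$$A(x)=\sqrt{N/\beta_0}\,(Q^+)^{1/2}\tilde x,\qquad E=\{x\in S:\tilde x\in\operatorname{range}Q,\ |A(x)|\le1\}.$$
All retained items lie in $E$. Hence $S\setminus E$ has empirical mass at most $\varepsilon_2/2$. Also, for each unit $u\in\operatorname{range}Q$, the empirical mean of $\mathbf 1_E\langle u,A\rangle^2$ is at least $1/\beta_0$.

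The sets $S$, $E$ and $E\cap\{\langle u,A\rangle^2>a\}$ are intersections of the fixed set $S$ with at most three quadratic threshold sets. This family has VC dimension $O(n^2)$. By the Vapnik–Chervonenkis inequality, $N\ge C\beta_0^2(n^2+\ln(1/\delta'))$ draws estimate all its probabilities to within $1/(2\beta_0)\le\varepsilon_2/8$, with probability at least $1-\delta'$. A polynomial $N$ meets this condition. Part 1 follows. Integrating over $a\in[0,1]$ gives $\mathbb E_D[\mathbf 1_E\langle u,A\rangle^2]\ge1/\beta$ with $\beta=2\beta_0$.

Finally, an affine function equals $\langle v,\tilde x\rangle$ on $E$ for some $v\in\operatorname{range}Q$. Take $u$ to be the unit vector in the direction $Q^{1/2}v$. ∎

**Lemma A3 (Barycentric spanner; Awerbuch and Kleinberg 2008).** *Given finitely many vectors spanning a space of dimension at most $r$, one can select at most $r$ of them in polynomial time so that every given vector is a linear combination of the selected ones with coefficients in $[-2,2]$.*

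The next lemma is the only place where we use the form of the preferences.

**Lemma A4 (Affine witness).** *Let $E\subseteq\mathcal X$ be nonempty, and let $f$ be a nondecreasing function of $\langle w,x\rangle$. There is an affine $z_0$, not identically zero on $E$, such that every function $e$ with $|e-f|\le2c$ on $E$ satisfies*
$$e\,z_0\ \ge\ |f|/4+c\,|z_0|-8c\qquad\text{on }E .$$

*Proof.* Split $E$ into $E_+=\{f>4c\}$, $E_-=\{f<-4c\}$ and the remainder $E_0$. If $E_-$ is empty, take $z_0=1$. Otherwise, if $E_+$ is empty, take $z_0=-1$. If both are nonempty, monotonicity gives $\max_{E_-}\langle w,x\rangle<\min_{E_+}\langle w,x\rangle$, and the values of $\langle w,x\rangle$ on $E_0$ lie between these two numbers. Let $z_0$ be the affine function of $\langle w,x\rangle$ that equals $-1$ at the first number and $+1$ at the second.

On $E_\pm$, both $e$ and $z_0$ have the sign of $f$, with $|e|\ge|f|/2$ and $|z_0|\ge1$. So $ez_0\ge|f||z_0|/2\ge|f|/4+c|z_0|$. On $E_0$ we have $|e|\le6c$ and $|z_0|\le1$. So $ez_0\ge-6c\ge|f|/4+c|z_0|-8c$. ∎

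## A2. Analysis of one round

When the tolerance in Step 1 is met, $\Gamma+I\preceq H\preceq\Gamma+(1+\xi)I$. Therefore
$$\mathbb E_\mu\varphi\varphi^\top\preceq I,\qquad\mathbb E_k\varphi\varphi^\top\preceq2\Lambda I,\qquad|a_k|^2\le2\Lambda. \tag{A1}$$
The last bound holds because $\langle u,a_k\rangle=\langle r_k,\langle u,\varphi\rangle\rangle\le\|r_k\|$ for unit $u$. It follows that $|a_j-\hat a|^2\le8\Lambda\le R^2$. On $B$ we have
$$|\rho_j|,\ |\hat\rho|\le R/2,\qquad|v_j|\le R,\qquad|(-\hat\rho,\varphi)|\le R. \tag{A2}$$
In particular, each trusted set has at most $N_c$ cells.

**Proof of Lemma 1.** We bound the failure probability of each step given that the earlier steps succeeded.

*Steps 1 and 2.* The entries of $\Phi$ are bounded, so $\hat\Gamma$ needs polynomially many draws. We apply Lemma A1 three times.

- For $\Pi_1$, take $X=\varphi_0(o)$, whose squared norm is at most the dictionary size.
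- For $\Pi_3$, take $X=\bigotimes_{u\le t}(1,\varphi(o_u))$, using $t$ observations of one customer.
- For $\Pi_2$, take $X=\bigotimes_{u\le t}(\varphi(o_u)-\varphi(o'_u))$, using two customers. The latent variable is their pair of segments.

In each case $X'$ uses further observations of the same customers. By (A1), the last two cases have $V\le(\kappa\Lambda)^{O(t)}$.

*Condition (b)* fails with probability at most $\kappa(1-1/\kappa)^M\le\delta/8$.

*Condition (c).* Fix the segments $k$ and $j$ of the anchor and the other customer. In one group, the vectors $Z_1,\dots,Z_t$ are independent with mean $a=a_j-a_k$ and covariance at most $\sigma^2I$, where $\sigma^2=4\Lambda/h$. The choice of $h$ gives $\lambda^2\ge300\,t\kappa^{2/t}\sigma^2$. Let $U=Z_1\otimes\cdots\otimes Z_t$. Then
$$\mathbb EUU^\top\preceq(|a|^2+\sigma^2)^tI .$$

If $j=k$, then $\mathbb E|\Pi_2U|^2\le\kappa^2\sigma^{2t}\le\lambda^{2t}/300$. So $|\Pi_2U|\ge\lambda^t/4$ has probability at most $16/300<0.1$.

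If $|a|>\lambda$, put $e=(a/|a|)^{\otimes t}$ and note that $(|a|^2+\sigma^2)^t\le1.01|a|^{2t}$. We have
$$|\Pi_2U|\ge\langle e,U\rangle-\langle(I-\Pi_2)e,U\rangle .$$
The first term has mean $|a|^t$ and variance at most $0.01|a|^{2t}$. It falls below $|a|^t/2$ with probability at most $0.04$. By (1), $|(I-\Pi_2)e|\le1/20$, so the second term exceeds $|a|^t/4$ with probability at most $16\cdot1.01/400<0.05$. Hence $|\Pi_2U|<\lambda^t/4$ has probability less than $0.1$.

In both cases, Hoeffding's inequality shows that the majority verdict is wrong with probability at most $e^{-N_1/4}\le\omega\delta/(8\kappa M)$. Apply Markov's inequality to the error probability conditional on the anchor's record, and take a union bound. With probability at least $1-\delta/8$, this conditional probability is at most $\omega$ for all anchors and all such $j$. Since $q_k\ge1/\kappa$ and $\omega\le1/2$, condition (c) follows.

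*Steps 3 to 5.* Given her segment, a customer's last $2t$ observations $o'_1,\dots,o'_{2t}$ are independent of the event that she is a neighbor. So $\sum_j\pi_j$ and $\sum_j\pi_ja_j$ have unbiased estimators. The former is at least $1/(2\kappa)$, which lets us estimate their ratio.

Write $Y_u=\varphi(o'_u)-\hat a$. For $\nu=(o_1,\dots,o_i)$ with $i\le t-1$, the matrix
$$\mathbf 1[\text{neighbor}]\ \prod_{u=1}^i\langle Y_{2u-1},\varphi(o_u)\rangle\langle Y_{2u},\varphi(o_u)\rangle\ \cdot\ Y_{2i+1}Y_{2i+2}^\top$$
has mean $C_\nu$ and second moment at most $(\kappa\Lambda/\varepsilon)^{O(t)}$. Chebyshev's inequality gives the required accuracy with polynomially many customers.

Condition (d) fails at a node with probability at most $e^{-\zeta N}$, where $N$ is its sample size. There are at most $M\kappa^t$ trusted sets and $M\kappa^tN_c$ calls to Lemma A2. Polynomial sample sizes therefore make the total failure probability of (a) and (d) at most $\delta/4$. ∎

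**Proof of Lemma 2.** Let $W_\nu=\sum_j\pi_j^\nu$. We first show that
$$W_\nu\le\theta^i\quad\text{at every node of depth }i\le t. \tag{A3}$$
This holds at the root. If a child is obtained by appending $o\in G_\nu$ to a node of depth $i$, its total weight is
$$\sum_j\pi_j^\nu v_j(o)^2=\varphi(o)^\top C_\nu\varphi(o)\le\theta^{i+1}/2+\theta^t/4\le\theta^{i+1}.$$

*Every trusted set is large.* Call $j$ *near* if $|a_j-a_k|\le\lambda$. We have $\omega\le\lambda^2/(\kappa\Lambda)$ and $\lambda\le1/12$. By (c), the $\pi$-weighted mean of the $a_j$ is within $\lambda+2\kappa\omega\sqrt{8\Lambda}\le3\lambda/2$ of $a_k$. Projecting onto a ball that contains $a_k$ does not increase the distance to $a_k$, so $|\hat a-a_k|\le2\lambda$. Hence $|a_j-\hat a|\le3\lambda$ for near $j$.

At depth $i\le t-1$, use (A3) for the near segments, and (c) and (A2) for the others:
$$\mathbb E_\mu\varphi^\top C_\nu\varphi\le\operatorname{tr}C_\nu\le9\lambda^2\theta^i+\omega R^{2i+2}.$$
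On $B\setminus G_\nu$ we have $\varphi^\top C_\nu\varphi>\theta^{i+1}/4$. Also $\mu(B^c)\le\kappa/L=\varepsilon_1$. Markov's inequality gives
$$\mu(G_\nu^c)\le\varepsilon_1+\frac{36\lambda^2}\theta+4\omega\Big(\frac{R^2}\theta\Big)^t=3\varepsilon_1 .$$

*Some trusted set has few exceptions.* Suppose instead that $\mu(G_\nu\cap\{|v_k|>c\})>\zeta$ at every node of depth at most $t-1$. By (d), the sample at each such node contains a point $o\in G_\nu$ with $|v_k(o)|>c$.

Since $v_k=\langle(1,a_k),(-\hat\rho,\varphi)\rangle$, the bounds (1) and (A2) show that on $B$,
$$\big|v_k^t-\langle(1,a_k)^{\otimes t},\psi\rangle\big|\le\eta,\qquad\text{where }\eta=\frac{c^t}{10\kappa}.$$
Expand $\psi(o)$ in the selected points $o'$ of Lemma A3. This gives
$$c^t<2\kappa\Big(\max_{o'}|v_k(o')|^t+\eta\Big)+\eta .$$
So some selected point has $|v_k(o')|^t\ge c^t/(4\kappa)$, that is, $v_k(o')^2\ge c^2(4\kappa)^{-2/t}$.

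Follow such children from the root to a node $\nu$ of depth $t$. There,
$$W_\nu\ge\pi_k^\nu\ge\frac1{2\kappa}\cdot\frac{c^{2t}}{(4\kappa)^2}>\frac{c^{2t}}{(4\kappa)^3}=\theta^t,$$
which contradicts (A3). ∎

**Proof of Lemma 3.** Call $g$ a *test* if it is the inner product of one block in (2) with a vector of norm at most $1$. Tests satisfy $|g|\le1$.

*Case 1: some test has $|\langle r_k-\rho_k,g\rangle|\ge\tau$.* Let $\mathcal J(\alpha)$ be the objective that defines $\mathcal L_k(\Phi)$, and put
$$\tilde{\mathcal J}(\alpha)=\mathcal J(\alpha)+\alpha^\top(H-\Gamma-I)\alpha=\text{const}+|H^{1/2}\alpha-\mathbb E_k\varphi_0|^2 .$$
Then $\mathcal J\le\tilde{\mathcal J}\le(1+\xi)\mathcal J$. We have $\rho_k=\langle\alpha_k,\Phi\rangle$ for $\alpha_k=H^{-1/2}\Pi_1\mathbb E_k\varphi_0$. Hence
$$\mathcal J(\alpha_k)\le\min\tilde{\mathcal J}+\xi^2\le\mathcal L_k(\Phi)+3\Lambda\xi=\mathcal L_k(\Phi)+\tau^2/4 .$$
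Now add $\pm(\tau/2)g$ to $\rho_k$, using the new coordinates of $\Phi'$. With the right sign, the objective changes by at most $-\tau^2+\tau^2/4+\tau^2/4$. So $\mathcal L_k(\Phi')\le\mathcal L_k(\Phi)-\tau^2/4$.

*Case 2: every test has $|\langle r_k-\rho_k,g\rangle|<\tau$.* Take the trusted set $G$ from Lemma 2, and write $\rho_\pm(x)=\rho_k(x,\pm1)$. Let $\mathcal H$ be the set of items in the cells of $G$ for which $|v_k(x,y)|>c$ for some label $y$. Then $D(\mathcal H)\le2\zeta$. Within the cells, $|\rho_\pm-s_\pm|$ is at most $2c$ off $\mathcal H$ and at most $2R$ on $\mathcal H$.

Fix a cell whose set $E$ is nonempty. On it, $s_+$, $s_-$ and $s$ are constant. Let $g$ be $\mathbf 1_E$, or $\mathbf 1_E\langle u,A\rangle^2$ with $|u|=1$. Then $g$ is a test, $\langle r_k,g\rangle=\mathbb E_{D_k}g$, and $\langle\rho_k,g\rangle=\mathbb E_D[g(\rho_++\rho_-)/2]$. Since $4R\zeta\le\tau$,
$$\Big|\mathbb E_{D_k}g-\frac s2\,\mathbb E_Dg\Big|\le2c\,\mathbb E_Dg+2\tau. \tag{A4}$$
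We claim that
$$\mathbb E_{D_k}\big[\mathbf 1_E|\hat p-p_k|\big]\le24c\,D(E)+8\tau. \tag{A5}$$

If $s<8c$, then (A4) gives $D_k(E)\le6cD(E)+2\tau$, which proves the claim.

Suppose $s\ge8c$. Define
$$f=p_ks_--(1-p_k)s_+=sp_k-s_+,\qquad e_0=p_k\rho_--(1-p_k)\rho_+ .$$
Let $e$ equal $e_0$ off $\mathcal H$ and $f$ on $\mathcal H$. Then $|e-f|\le2c$ on $E$, and $f$ is nondecreasing in $\langle w_k,x\rangle$. Take $z_0$ from Lemma A4, and let $z=\langle u,A\rangle$ be its positive rescaling from Lemma A2. Then $|z|\le1$ on $E$, and (A4) gives
$$\mathbb E_{D_k}[\mathbf 1_E|z|]\ge\mathbb E_{D_k}[\mathbf 1_Ez^2]\ge\frac{2c}\beta-2\tau\ge\frac c\beta. \tag{A6}$$

Consider
$$g(x,y)=\mathbf 1_E(x)\,y\,\rho_k(x,-y)\,z(x)/R .$$
It is a test, obtained from the third block with the vector $\sqrt L\,(a_k\otimes u)/R$. Because the label is uniform under $\mu$,
$$\langle\rho_k,g\rangle=\frac1{2R}\,\mathbb E_D\big[\mathbf 1_Ez(\rho_+\rho_--\rho_-\rho_+)\big]=0 .$$
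Also $\langle r_k,g\rangle=\mathbb E_{D_k}[\mathbf 1_Ee_0z]/R$. Replacing $e_0$ by $e$ changes this expectation by at most $2R\,D_k(\mathcal H)\le4R\Lambda\zeta=\tau$. Therefore
$$\mathbb E_{D_k}[\mathbf 1_Eez]\le R\tau+\tau<c^2/\beta. \tag{A7}$$

If $\mathbb E_{D_k}[\mathbf 1_E|f|]\ge32cD_k(E)$, then integrating the inequality of Lemma A4 and rescaling gives $\mathbb E_{D_k}[\mathbf 1_Eez]\ge c\,\mathbb E_{D_k}[\mathbf 1_E|z|]$. This contradicts (A6) and (A7). So $\mathbb E_{D_k}[\mathbf 1_E|f|]<32cD_k(E)$.

Clipping only reduces the error, so $|\hat p-p_k|\le|f|/s$. By (A4), $D_k(E)\le(3s/4)D(E)+2\tau$. Combining these bounds with $s\ge8c$ proves (A5).

The items outside all the sets $E$ of $G$ have $D$-mass at most $2\mu(G^c)+N_c\varepsilon_2\le7\varepsilon_1$. Their $D_k$-mass is thus at most $7c$. Summing (A5) over the cells gives
$$\mathbb E_{D_k}|\hat p-p_k|\le7c+24c+8\tau N_c\le39c<\varepsilon .\qquad∎$$

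## A3. Proofs of the main results

**Proof of Theorem 1.** Imagine running all $T$ rounds. The sum $\sum_k\mathcal L_k$ starts at no more than $2\kappa\Lambda$ and is nonnegative. It never increases, whether or not a round is accurate. So it drops by $\tau^2/4$ or more in at most $8\kappa\Lambda/\tau^2\le\delta T/2$ rounds.

The random round $T'$ is one of these with probability at most $\delta/2$. By Lemma 1, it is inaccurate with probability at most $\delta/2$. Otherwise, Lemma 3 shows that each anchor's predictor has error at most $\varepsilon$ on the anchor's segment, and by (b) every segment has an anchor. We take no union bound over rounds, which is why $\ell$ contains no factor of $\log d$.

The bound on $\ell$ follows from $h=O(t\kappa^{5/t}\Lambda^2\varepsilon^{-3})$ and $N_1=O(t\log(\kappa\Lambda/(\varepsilon\delta)))$.

Each round appends at most $M\kappa^tN_c\big(1+(d+1)^2+\kappa(d+1)\big)$ functions, regardless of the current dictionary size. So the dictionary stays polynomial. Its values at $(x,+1)$ and $(x,-1)$ are computed round by round from $x$ and the earlier values at the same two points. Thus all evaluations take polynomial time. ∎

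**Proof of Theorem 2.** Assume the conclusion of Theorem 1. Let $S_k\in\mathbb R^M$ be the mean score in segment $k$. Its $i$th entry is $\mathbb E_{D_k}(\hat p_i-p_k)^2$ plus a term that does not depend on $i$.

Let $\hat p_i$ and $\hat p_{i'}$ be $\varepsilon$-accurate for segments $k$ and $j\ne k$, respectively. Separation and the triangle inequality give $\mathbb E_{D_k}|\hat p_{i'}-p_k|\ge\Delta-\varepsilon$. Hence
$$S_{k,i'}-S_{k,i}\ge(\Delta-\varepsilon)^2-\varepsilon\ge\Delta^2/2 .$$
Symmetrically, $S_{j,i}-S_{j,i'}\ge\Delta^2/2$. Adding the two shows that $\|S_k-S_j\|_\infty\ge\Delta^2/2$.

Call a score *typical* if it is within $\Delta^2/10$ of its segment's mean in $\ell_\infty$. By Hoeffding's inequality, a score based on $\ell'$ observations is atypical with probability at most $2Me^{-\ell'\Delta^4/50}$. Typical scores are within $\Delta^2/5$ of each other in the same segment, and at least $3\Delta^2/10$ apart across segments.

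With probability at least $1-\delta/2-\delta/8$, the $M$ further customers are all typical and cover all segments. Then exactly one center is kept per segment, and every typical customer is assigned correctly. ∎

**Proof of Theorem 3.** Pair the chosen alternative with a uniformly random other one, and put the two in random order $(a,a')$. Record the item $x_a-x_{a'}$, with label $+1$ if $a$ was chosen. Given the offer set, the pair $(a,a')$ has probability $(P_a+P_{a'})/(2(J-1))$. The label is then $+1$ with probability
$$\frac{P_a}{P_a+P_{a'}}=\frac1{1+\exp(-\langle w_k,x_a-x_{a'}\rangle)} .$$
This is an instance of our binary model with precision $b+1$. If the offer-set distribution is common, let $D$ be the law of the difference for a uniformly random ordered pair. Then $D_k\le(J/2)D$.

Let $\hat p$ be accurate to $\varepsilon/(4J)$ for segment $k$. For an offer set and a probability vector $Q$, define
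$$e_{aa'}(Q)=Q_a-\hat p(x_a-x_{a'})(Q_a+Q_{a'}),\qquad e(Q)=\sum_{a\ne a'}|e_{aa'}(Q)| .$$
The accuracy of $\hat p$ gives $\mathbb E\,e(P)\le2(J-1)\varepsilon/(4J)\le\varepsilon/2$. Let $\hat P$ minimize $e$ over probability vectors, which is a linear program. For each $a$,
$$\hat P_a-P_a=\sum_{a'\ne a}(\hat P_aP_{a'}-\hat P_{a'}P_a)=\sum_{a'\ne a}\big[e_{aa'}(\hat P)(P_a+P_{a'})-e_{aa'}(P)(\hat P_a+\hat P_{a'})\big].$$
Therefore $\|\hat P-P\|_1\le e(\hat P)+e(P)\le2e(P)$. Taking expectations completes the proof. ∎

**Proof of Proposition 1.** For part 1, the items are independent of the segment. Given the items, the success probability is at most $K^{-1}\sum_{\mathbf y}\max_k\Pr[\mathbf y\mid k]\le2^{\ell'}/K$.

For part 2, let the items be uniform on the $d$ standard basis vectors, and draw $w$ uniformly from $\{-1,+1\}^d$. Let the two segments label items by $\operatorname{sign}\langle w,x\rangle$ and by its negative. With one observation per customer, the data are independent of $w$. For a fixed $\hat p$, the error $\mathbb E_{D_1}|\hat p-p_1|$ is an average of $d$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $e^{-d/8}$. A union bound over the list gives the claim. ∎
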